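# Submodular Covering beyond the Greedy Algorithm: the Best Fixed-Parameter Ratio for Unit Weights is ln d − Θ(ln ln d)

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a nondecreasing, integer-valued submodular function on $n$ elements, given by a value oracle, with no element worth more than $d$. Let $K$ be the size of a smallest set of full value. The greedy algorithm finds such a set of size at most $(\ln d+O(1))K$, and this bound is tight. For large $d$ we give a deterministic algorithm that finds one of size at most $(\ln d-c\ln\ln d)K$, where $c>0$ is an absolute constant. It uses $g(K,d)\,n$ evaluations, where $g$ is computable but very large. No algorithm using $g(K,d)\,n^q$ evaluations, for any $g$, has a ratio below $\ln d-\ln\ln d-q-2$. For maximizing $f$ under a cardinality constraint, such algorithms cannot guarantee more than $1-1/e+O_q(d^{-2/3})$.

## 1. INTRODUCTION

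Johnson [9], Lovász [11] and Chvátal [1] bounded the ratio of the greedy covering heuristic by $H(d)=1+\frac12+\dots+\frac1d$ when no set has more than $d$ elements. Wolsey [15] extended the bound to integer-valued submodular functions. Cornuéjols and Thizy [2] found its exact counterpart for plant location, a relative error of $1/e-\Theta(1/d)$, and deduced the unit-weight covering bound from it. Their argument uses only submodularity and integrality.

These bounds are tight for the greedy algorithm. We ask whether any other algorithm can make better use of integrality. Nemhauser and Wolsey [12] gave a framework for such questions: fix the size of the solution, let the ground set grow, and count function evaluations. In that framework we determine the best ratio for unit-weight covering, up to the constant in its second term.

**The problems.** A *$d$-polymatroid* on a set $N$ of $n$ elements is a nondecreasing submodular function $f:2^N\to\mathbb Z$ with $f(\emptyset)=0$ and $f(\{j\})\le d$ for all $j$. A *cover* is a set $J$ with $f(J)=f(N)$.

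- The covering problem asks for a smallest cover. Its size is denoted by $K$.
- The location problem asks, given $K$, for the maximum of $f(J)$ subject to $|J|\le K$.

An algorithm, possibly randomized, has *order $q$* if it evaluates $f$ at most $g(K,d)\,n^q$ times, for some function $g$. Here $q$ is a positive integer.

**Results.** For all large $d$, a deterministic covering algorithm of order 1 has ratio at most $\ln d-c\ln\ln d$ (Theorem 1). No covering algorithm of order $q$ has a ratio below $\ln d-\ln\ln d-q-2$ (Theorem 3). Hence, for each fixed order, the best ratio is
$$\ln d-\Theta(\ln\ln d).$$
No location algorithm of order $q$ guarantees more than $1-1/e+O_q(d^{-2/3})$ (Theorem 4). None of these results needs a complexity assumption.

**Earlier work.** To our knowledge, Wolsey's bound had not been improved by more than an additive constant, for any fixed order. For explicit set systems and polynomial time, constant improvements are known for unit weights [3], and a ratio of $\ln d-C\ln\ln d$ is hard for a suitable constant $C$ [14]. Gupta, Lee and Li [7] review this gap. Slavík's bound $\ln m-\ln\ln m+\Theta(1)$ for the greedy algorithm [13] is in terms of the total number $m$ of rows. In terms of $d$, the greedy ratio is exactly $H(d)$. The parameterized hardness results of [8, 10] concern explicit set systems in which $d$ grows with the input.

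**Limitations.** Theorem 1 is for unit weights. Its constant $c$ is small, and its function $g$ comes from Ramsey's theorem and a compactness argument. It says nothing new about explicit set systems, which can be solved exactly when $K$ and $d$ are fixed. For location we prove only the negative result, which leaves a gap between $1/d$ and $d^{-2/3}$.

**Outline.** Section 2 reduces Theorem 1 to a statement about words whose letters are copies of the optimal elements. Section 3 divides the uncovered value into shares, one for each optimal element. Most shares are integers unless the usual greedy inequality has slack. Section 4 shows that along a long random word the shares move in very small steps. Integers cannot do so, and Section 5 turns the resulting slack into the gain. Section 6 proves the negative results.

Throughout, $C$ denotes an absolute constant that may change from line to line, $x_+=\max(x,0)$, and $\|\cdot\|$ is the Euclidean norm.

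## 2. A covering algorithm and the words that it examines

The algorithm collects a pool of bounded size and searches it exhaustively.

**Pool algorithm with $M$ rounds**

*Step 1.* Set $B_0=\emptyset$ and $i=1$.

*Step 2.* For every $j\in N$, compute the table of values $f(J\cup\{j\})$, $J\subseteq B_{i-1}$. For each table that occurs, choose one element having that table. Add the chosen elements to $B_{i-1}$ to obtain $B_i$.

*Step 3.* If $i<M$, increase $i$ by one and return to Step 2. Otherwise output a smallest cover contained in $B_M$, if there is one.

At most $(d+1)^{2^{|B_{i-1}|}}$ tables occur in round $i$. So $|B_M|$ is bounded in terms of $M$ and $d$, and the number of evaluations is linear in $n$.

**Theorem 1:** *There are absolute constants $c\in(0,1)$ and $d_0$, a computable function $g$ and a deterministic algorithm with the following property. For $d\ge d_0$ and any $d$-polymatroid whose smallest cover has size $K$, the algorithm makes at most $g(K,d)\,n$ evaluations and returns a cover of size at most $(\ln d-c\ln\ln d)K$.*

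Let $O$ be an alphabet of $K$ letters. For a word $w$ and a set $I$ of its positions, let $w_I$ be the subword on those positions. A *word system* is a function $P(T,w)$ of a set $T\subseteq O$ and a word $w$ such that:

(W1) $P$ takes values in $\{0,1,\dots,dK\}$, and $P(O,w)=0$.

(W2) For every $w$, the function $(T,I)\mapsto P(T,w_I)$ is nonincreasing and supermodular.

(W3) $P(\emptyset,wo)=P(\{o\},w)$ for every letter $o$.

We call $P(w)=P(\emptyset,w)$ the *residual* of $w$. It may depend on the order of the letters.

**Theorem 2:** *There are absolute constants $c\in(0,1)$ and $d_0$ such that, for $d\ge d_0$ and every $K$, every word system has a word $w$ with $P(w)=0$ and $|w|\le(\ln d-2c\ln\ln d)K$.*

Theorem 2 is proved in Section 5. The reduction below is the classical construction of an indiscernible sequence, as in the proof of Ramsey's theorem by Erdős and Rado [5].

**Proof of Theorem 1:** Enlarging $d_0$ if necessary, fix an integer $\ell$ between $\ln d-2c\ln\ln d$ and $\ln d-c\ln\ln d$.

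A *system of depth $m$* is defined only on words of length at most $m$, and satisfies (W1)–(W3) there. For given $K,d,m$ there are finitely many. By Theorem 2 and König's lemma, there is an $m\ge\ell K$ such that every system of depth $m$ has a word of length at most $\ell K$ with residual zero. Such an $m$ can be found by enumeration.

Let $O$ be an optimal cover. For $o\in O$, let $o^i$ be the element chosen in round $i$ with the same table as $o$. Colour each $m$-set of rounds $i_1<\dots<i_m$ by the list of values
$$f(N)-f\big(T\cup\{o_1^{i_1},\dots,o_s^{i_s}\}\big),\qquad T\subseteq O,\quad s\le m,\quad o_1,\dots,o_s\in O. \tag{1}$$
These values lie in $\{0,\dots,dK\}$. By Ramsey's theorem, for a computable $M=M(K,d)$ there are $2m$ rounds all of whose $m$-subsets have the same colour.

Any $s$ of the first $m$ of these rounds form an initial segment of such an $m$-subset. On those rounds, therefore, (1) depends only on $T$ and on the word $o_1\cdots o_s$. This defines a system of depth $m$. Indeed (W1) and (W2) come from the properties of $f$, and (W3) holds because $o^i$ and $o$ have the same table over $B_{i-1}$. Hence $B_M$ contains a cover of size at most $\ell K$.

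Since $K$ is unknown, use $M(k,d)$ rounds for $k=1,2,\dots$, and stop when a cover of size at most $\ell k$ is found. This happens for some $k\le K$. ∎

**Corollary 1:** *For $d\ge d_0$, the same ratio can be obtained with $g(K)\,n^2$ evaluations, for a computable $g$ that does not depend on $d$.*

**Proof:** Since $\ln\frac{K}{K-1}\ge 1/(K-\frac12)$, the greedy algorithm leaves a residual of at most $K$ after $\lceil (K-\frac12)\ln d\rceil$ steps. Its ratio is thus at most $\ln d-\frac{\ln d}{2K}+2$, which suffices when $\ln d\ge 2K(\ln\ln d+2)$. Run it first. At trial $k$, accept its cover if the size is at most $(\ln d-c\ln\ln d)k$. Otherwise build a pool only if $\ln d<2k(\ln\ln d+2)$, in which case $d$ is bounded in terms of $k$. ∎

## 3. Sharing the residual among the optimal elements

Fix a word system. Define the marginal values and the *slack* by
$$\rho_o(w)=P(w)-P(wo),\qquad S(w)=\sum_{o\in O}\rho_o(w)-P(w).$$
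By (W1)–(W3), $S(w)\ge0$. This is the usual greedy inequality. By integrality, it implies that appending at most $P(w)$ letters to $w$ brings the residual to zero.

Call a function $F$ of words *convex* if $I\mapsto F(w_I)$ is nonincreasing and supermodular for every $w$. A *square* is a quadruple
$$(w_0,w_1,w_2,w_3)=(w_{I\cap I'},\,w_I,\,w_{I'},\,w_{I\cup I'}).$$
For a square we write $\square F=F(w_0)+F(w_3)-F(w_1)-F(w_2)$.

Put $r(A,w)=P(O\setminus A,w)$. This function is supermodular in $A$ and vanishes at $A=\emptyset$. Given $u\in\mathbb R_+^O$, the vector of *shares* $h=h(w)$ is the minimizer of $\|h+u\|$ over the polytope
$$\{h:\ h(A)\ge r(A,w)\text{ for all }A\subseteq O,\quad h(O)=P(w)\},$$
where $h(A)=\sum_{o\in A}h_o$. The constraints for $\{o\}$ and $O\setminus\{o\}$ give $0\le h_o\le\rho_o(w)$.

Let $y(w)=h(w)+u$. Fujishige's theorem on minimum-norm bases [6], applied to $r+u$, states that the constraint of every level set $\{o:y_o>\theta\}$ holds with equality. Consequently
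$$\phi_\theta(w):=\sum_o\big(y_o(w)-\theta\big)_+=\max_{A\subseteq O}\big[r(A,w)+u(A)-\theta|A|\big], \tag{2}$$
and the level set attains the maximum. For a truncation level $L>0$, define
$$\bar y_o(w)=\min(y_o(w),L),\qquad Q(w)=\int_0^L\Big(\phi_\theta(w)-\sum_o(u_o-\theta)_+\Big)d\theta .$$
Then $0\le Q(w)\le L\,P(w)$.

**Property 1:** *The functions $\phi_\theta$ and $Q$ are convex. If $w$ is a subword of $w'$, then $y(w')\le y(w)$ and*
$$\|\bar y(w)-\bar y(w')\|^2\le 2\big(Q(w)-Q(w')\big). \tag{3}$$
*For every square, with $\vee$ and $\wedge$ the coordinatewise maximum and minimum,*
$$\big\|\bar y(w_0)-\big(\bar y(w_1)\vee\bar y(w_2)\big)\big\|^2+\big\|\big(\bar y(w_1)\wedge\bar y(w_2)\big)-\bar y(w_3)\big\|^2\le 2\,\square Q. \tag{4}$$

**Proof:** For a square, let $A_i=\{o:y_o(w_i)>\theta\}$. By (W2),
$$r(A_1,w_1)+r(A_2,w_2)\le r(A_1\cup A_2,w_0)+r(A_1\cap A_2,w_3).$$
Therefore
$$\phi_\theta(w_1)+\phi_\theta(w_2)\le\sum_{o\in A_1\cup A_2}\big(y_o(w_0)-\theta\big)+\sum_{o\in A_1\cap A_2}\big(y_o(w_3)-\theta\big). \tag{5}$$
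For the square $(w,w,w',w')$, (5) shows that $y_o(w')>\theta$ implies $y_o(w)\ge\theta$. So $y(w')\le y(w)$. Inequality (3) follows from
$$\int_0^L\big((s-\theta)_+-(s'-\theta)_+\big)d\theta\ge\tfrac12\big(\min(s,L)-\min(s',L)\big)^2\qquad(s\ge s'\ge0).$$
For a general square, (5) gives
$$\square\phi_\theta\ge\sum_{o\notin A_1\cup A_2}\big(y_o(w_0)-\theta\big)_++\sum_{o\in A_1\cap A_2}\big(\theta-y_o(w_3)\big)_+ .$$
This proves convexity, and integration over $[0,L]$ gives (4). ∎

The next property connects integrality with the slack.

**Property 2:** *The share $h_o$ is nonincreasing in $u_o$. If $u$ is uniform on $[0,\Lambda]^O$, then the expected number of letters $o$ with $u_o\le\Lambda/2$ and $h_o(w)\notin\mathbb Z$ is at most $4S(w)/\Lambda$.*

**Proof:** If $y_o$ differs from all other coordinates of $y$, then $h_o$ is the difference between the values of $r$ on two level sets. In that case it is an integer.

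The vector $h$ is the projection of $-u$ onto a fixed polytope. So $y$ is piecewise linear in $u$, and the variational inequality for projections gives $\|\Delta y\|^2\le\Delta y\cdot\Delta u$ for any change of $u$. Vary $u_o$ alone. The derivative satisfies $\|\dot y\|^2\le\dot y_o$, so $\dot y_o\le1$ and $h_o$ is nonincreasing.

Except at finitely many points, a tie $y_o=y_{o'}$ forces $\dot y_o=\dot y_{o'}$, and hence $\dot y_o\le\frac12$. Thus $h_o$ has slope at most $-\frac12$ at almost every point where it is not an integer. The set of such $u_o$ in $[0,\Lambda/2]$ has measure at most
$$2\big(\rho_o-h_o|_{u_o=\Lambda/2}\big)\le4\,\mathbb E_{u_o}(\rho_o-h_o).$$
Divide by $\Lambda$, average over the other coordinates, and use $\sum_o(\rho_o-h_o)=S(w)$. ∎

## 4. The shares along a random word

We generate words by placing labelled points on an interval and reading the labels from left to right.

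In the *Poisson word* $X_s$, each letter independently receives a Poisson number of uniform points, with mean $s$. The concatenation of independent words $X_s$ and $X_{s'}$ has the law of $X_{s+s'}$. Therefore
$$\frac{d}{ds}\mathbb E P(wX_s)=-\mathbb E\big[P(wX_s)+S(wX_s)\big],\qquad\text{and so}\qquad \mathbb EP(X_s)\le dKe^{-s}. \tag{6}$$

Let $0<\tau\le\frac1{10}$ and $0\le\eta\le1$. In a *$(\tau,\eta)$-block*, each letter independently receives two uniform points with probability $\eta\tau^2/4$, one with probability $\tau-\eta\tau^2/2$, and none otherwise. The mean length of a block is $\tau K$. Put $\tau'=\tau+\tau^2$.

**Property 3:** *For a block $R$, fixed words $a,b$ and a bounded convex function $F$,*
$$\mathbb EF(aX_{\tau'}b)\le\mathbb EF(aRb)\le\mathbb EF(aX_\tau b).$$

**Proof:** The number of points of a letter in $R$ is stochastically smaller than a Poisson variable of mean $\tau'$. So $R$ can be coupled as a subset of $X_{\tau'}$, which gives the first inequality.

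For the second, change the law of one letter at a time. Given all other points, the mean of $F$ is a convex function of the number $\nu$ of points of that letter. Both laws of $\nu$ have mean $\tau$. For the block, $\mathbb E(\nu-1)_+\le\tau^2/4$ and $\nu\le2$. For the Poisson law, $\mathbb E(\nu-1)_+=\tau-1+e^{-\tau}\ge\tau^2/4$. So the Poisson law is the larger in the convex order. ∎

We use the Efron–Stein inequality [4] in the following form. If a vector $F$ is a function of independent variables, and $F_i$ does not depend on the $i$th variable, then
$$\mathbb E\|F-\mathbb EF\|^2\le\sum_i\mathbb E\|F-F_i\|^2.$$

Fix $a$, $b$, $u$ and $L$, and let $W_k=aR_1\cdots R_kb$ with independent $(\tau,\eta)$-blocks $R_i$. Put
$$Q_k=\mathbb EQ(W_k),\qquad\Delta_k=Q_k-Q_{k+1}.$$
By convexity, $\Delta_k$ is nonnegative and nonincreasing in $k$. Obtain $W_k^+$ by inserting a new block directly after $R_i$, where $i$ is uniform in $\{1,\dots,k\}$. This word has the law of $W_{k+1}$. Let
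$$V_k=\mathbb E\|\bar y(W_k)-\bar y(W_k^+)\|^2 .$$
Inequality (3) bounds $V_k$ by $2\Delta_k$. We need a bound smaller by a factor of about $\tau$.

**Property 4:** *For $k\ge1$,*
$$V_k\le C\Big(\Delta_{k-1}-\Delta_{k+1}+\tau\Delta_{k-1}+\frac1{k\tau}\frac{dQ_{k+1}}{d\eta}\Big).$$

**Proof:** Write $Q[v]$ and $\bar y[v]$ for the values at $W_k$ with the word $v$ inserted after $R_i$. Let $R,R'$ be new independent blocks, and let $R^{-o}$ be $R$ without the points of $o$. Apply (4) to the square of insertions $(\emptyset,R,R',RR')$, and then apply Efron–Stein to the letters of $R$:
$$\begin{aligned}V_k&\le4(\Delta_k-\Delta_{k+1})+2\,\mathbb E\|\bar y[R]-\bar y[R']\|^2\\&\le4(\Delta_k-\Delta_{k+1})+4\sum_o\mathbb E\|\bar y[R^{-o}]-\bar y[R]\|^2. \end{aligned}\tag{7}$$

Put $\gamma=\sum_o\mathbb E(Q[\emptyset]-Q[o])$. By (3) and convexity, the cases in which $o$ has two points contribute at most $\tau^2\gamma$ to the last sum.

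For the cases with one point, let $v=R^{-o}$. Choose two independent uniform points with label $o$. Let $v_1$ and $v_2$ be $v$ with the first and the second point added, respectively, and let $v_3$ be $v$ with both. Each of $v_1,v_2$ contains both $v$ and $o$ as subwords. Hence $\bar y[v_1]\vee\bar y[v_2]\le\bar y[v]\wedge\bar y[o]$, and
$$0\le\bar y[v]-\bar y[v_1]\le\Big(\bar y[v]-\big(\bar y[v_1]\vee\bar y[v_2]\big)\Big)+\Big(\big(\bar y[v]\wedge\bar y[o]\big)-\bar y[v_1]\Big).$$
Let $\square_o$ and $\square'_o$ be the means of $\square Q$ on the squares $(v,v_1,v_2,v_3)$ and $(\emptyset,v,o,v_1)$. By (4),
$$\sum_o\mathbb E\|\bar y[R^{-o}]-\bar y[R]\|^2\le\tau^2\gamma+4\tau\sum_o(\square_o+\square'_o). \tag{8}$$
It remains to bound three quantities.

a) Differentiate $Q_{k+1}$ with respect to $\eta$. Each pair of a block and a letter contributes $\tau^2/4$ times a nonnegative mean second difference of the type $\square_o$. The inserted block is uniform among the last $k$ blocks of $W_k^+$. Hence
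$$\tau\sum_o\square_o\le\frac4{k\tau}\frac{dQ_{k+1}}{d\eta}. \tag{9}$$

b) Remove $R_i$ and restore its points from left to right. The total decrease of $Q$ has mean $\Delta_{k-1}$. The first point of $o$, if there is one, lowers $Q$ at least as much as a letter $o$ placed directly after $R_i^{-o}$ would. The latter amount is independent of the points of $o$ in $R_i$, and its mean is at least $\mathbb E(Q[\emptyset]-Q[o])$. Since $o$ occurs with probability at least $\tau-\tau^2/4$,
$$\tau\gamma\le(1+\tau)\Delta_{k-1}. \tag{10}$$

c) The function $\psi(s)=\mathbb EQ[X_s]$ is convex in $s$. The quantity $-\psi'(s)$ is the sum over $o$ of the mean decrease caused by one more uniform point of $o$. Coupling $v$ inside $X_{\tau'}$ gives
$$\sum_o\mathbb E\big(Q[v]-Q[v_1]\big)\ge-\psi'(\tau')\ge\frac{\psi(\tau')-\psi(2\tau')}{\tau'} .$$
Property 3 gives $\psi(2\tau')\le Q_{k+2}$ and $\psi(\tau)\ge Q_{k+1}$. Since $\psi(0)=Q_k$, convexity then gives $\psi(\tau')\ge Q_{k+1}-\tau\Delta_k$. So $\tau$ times the sum above is at least $\Delta_{k+1}-2\tau\Delta_k$. With (10),
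$$\tau\sum_o\square'_o=\tau\gamma-\tau\sum_o\mathbb E\big(Q[v]-Q[v_1]\big)\le\Delta_{k-1}-\Delta_{k+1}+3\tau\Delta_{k-1}. \tag{11}$$

Substituting (8)–(11) into (7) proves the property. ∎

## 5. A new bound for the covering problem

For large $d$, set
$$p=\lfloor(\ln d)^{1/41}\rfloor,\qquad\Lambda=p^3,\qquad\sigma=p^9,\qquad t=\lceil\ln(d/p)\rceil .$$
Then $t\ge p^{40}$, and (6) gives $\mathbb EP(X_{t+s})\le pKe^{-s}$ whenever $t+s\ge0$.

The mean residual might be carried by a few very large shares, about which integrality says little. We measure these by the *excess*
$$Z(w)=\max_{A\subseteq O}\big[r(A,w)-\Lambda|A|\big].$$
This is $\phi_\Lambda$ for $u=0$, so it is convex and at most $P(w)$. We first make it small, while keeping part of the word free to be drawn again.

**Property 5:** *There are random words $a,b$ with $\mathbb E(|a|+|b|)\le(t-\sigma+4)K$ such that, for Poisson words independent of them,*
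$$\mathbb EP(aX_{\sigma+s}b)\le pKe^{-s}\quad(s\ge0),\qquad\mathbb EZ(aX_{\sigma+1}b)\le CK/p .$$

**Proof:** In this proof $u=0$ and $\tau=p^{-20}$. Choose $\eta$ uniformly in $[0,1]$, and an integer $k$ uniformly with $(t+1)/\tau<k\le(t+2)/\tau$.

Apply Property 4 with empty outer words. By Property 3, $Q_j\le LpK$ for all $j\ge t/\tau$ and all $\eta$. Since $\Delta_j$ is nonincreasing, $\Delta_{k-1}\le\tau LpK$. The differences $\Delta_{k-1}-\Delta_{k+1}$ telescope when averaged over $k$, and the derivative in $\eta$ integrates to at most $LpK$. As $k\tau\ge t\ge\tau^{-2}$, we obtain
$$\mathbb EV_k\le C\tau^2LpK\qquad\text{for every }L .$$

Draw a word $W$ of $k+1$ blocks. Among its last $k$ blocks choose a uniform window $Y$ of $\sigma/\tau$ consecutive blocks, and write $W=aYb_0$. Let $W'=aY'b_0$, where $Y'$ is drawn again independently. Each block lies in the window with probability at most $2\sigma/(\tau k)$. Efron–Stein, applied to the blocks of the window, gives
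$$\mathbb E\|\bar y(W)-\bar y(W')\|^2\le C\sigma\tau LpK. \tag{12}$$

Let $U$ be the set of letters $o$ with $h_o(W')>\Lambda/2$ or $h_o(ab_0)>\Lambda e^\sigma$. We have $\mathbb EP(W')\le pK$ and $\mathbb EP(ab_0)\le pKe^\sigma$, so $\mathbb E|U|\le3pK/\Lambda$.

For $o\notin U$, monotonicity gives $h_o(W)\le\Lambda e^\sigma$. If moreover $L<h_o(W)\le2L$ with $L\ge\Lambda$, then $\bar y_o(W)-\bar y_o(W')\ge L/2$, and so
$$h_o(W)\le\frac8L\big(\bar y_o(W)-\bar y_o(W')\big)^2 .$$
Use (12) for the at most $2\sigma$ relevant values $L=\Lambda,2\Lambda,4\Lambda,\dots$ This gives
$$\mathbb E\sum_{o\notin U}\big(h_o(W)-\Lambda\big)_+\le C\sigma^2\tau pK=CK/p. \tag{13}$$

Now fix $\eta,a,b_0$. Starting from the empty word $z$, append a letter to $z$ as long as one lowers $\mathbb E_YP(aYb_0z)$ by at least $p$. Then $\mathbb E|z|\le K$, and at the end $\mathbb E_Y\rho_o(Wz)\le p$ for every $o$. For each $A\subseteq O$, (W2) and (W3) give
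$$r(A,Wz)\le r(A\setminus U,W)+\sum_{o\in U}\rho_o(Wz),$$
and therefore
$$Z(Wz)\le\sum_{o\notin U}\big(h_o(W)-\Lambda\big)_++\sum_{o\in U}\rho_o(Wz).$$
Given $\eta,a,b_0$, the set $U$ is independent of $Y$. By (13),
$$\mathbb EZ(Wz)\le CK/p+3p^2K/\Lambda\le CK/p.$$

Take $b=b_0z$. The bound on the length is immediate. The bound on $P$ follows by dropping $z$ and applying Property 3 and (6). Since $(\sigma/\tau)\tau'\le\sigma+1$, Property 3 allows us to replace $Y$ by $X_{\sigma+1}$ in the bound on $Z$. ∎

**Proof of Theorem 2:** Take $a,b$ from Property 5. From now on $\tau=p^{-4}$, and $\eta$ is a new uniform variable. Let $k_0=(\sigma+1)/\tau$. For an integer $j\ge0$ and a real $x\ge0$, consider the word
$$W_{j,x}=a\,R_1\cdots R_{k_0+j}\,b\,X_x$$
with new $(\tau,\eta)$-blocks. By Properties 3 and 5, for every value of $\eta$,
$$\mathbb EP(W_{j,x})\le pKe^{-j\tau},\qquad\mathbb EZ(W_{j,x})\le\min\big(CK/p,\ pKe^{-j\tau}\big). \tag{14}$$
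Let $G_j$, $S_j$ and $Z_j$ be the means of $P$, $S$ and $Z$ at $W_{j,x}$. Put $\alpha_j=e^{j\tau/2}$ and
$$G(x)=\tau\sum_{j\ge1}\alpha_jG_j,\qquad\Sigma(x)=\tau\sum_{j\ge1}\alpha_jS_j .$$
By (14), $G(x)\le2pK$ and $\tau\sum_{j\ge1}\alpha_jZ_j\le CK$. Both series converge uniformly in $x$, because $S\le KP$. So (6) gives $G'=-(G+\Sigma)$. We show that, for every $x$,
$$G\le C(\Sigma+K). \tag{15}$$

a) *The shares must move.* Take $u$ uniform on $[0,\Lambda]^O$ and $L=3\Lambda$. Define
$$F_j=\mathbb E\sum_{o:\,u_o\le\Lambda/2}\min\big(h_o(W_{j,x}),\,2\Lambda\big).$$
Since $h_o$ is nonincreasing in $u_o$, the letters with $u_o\le\Lambda/2$ carry at least half of the residual on average. By (2), $\sum_o(h_o-2\Lambda)_+\le\phi_{2\Lambda}\le Z$. Hence $G_j/2-Z_j\le F_j\le G_j$. With $\omega_j=\alpha_j-1$, summation by parts gives
$$\sum_{j\ge1}\omega_j(F_j-F_{j+1})\ge\frac\tau3\sum_{j\ge1}\alpha_jF_j\ge\frac G6-CK. \tag{16}$$

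b) *A small move requires a fractional share.* Couple $W_{j,x}$ and $W_{j+1,x}$ by a random insertion, as in Property 4. From here on, $V_j$ and $Q_j$ denote the quantities of Property 4 with index $k_0+j$, averaged over $a$, $b$, $X_x$, $u$ and $\eta$.

The decrease of $\min(h_o,2\Lambda)$ is at most that of $\bar y_o$. If $h_o$ is an integer before and after the insertion, this decrease is an integer, and so is at most its own square. For the remaining letters, use Property 2 and the Cauchy–Schwarz inequality. We obtain
$$F_j-F_{j+1}\le V_j+\sqrt{V_j\cdot4(S_j+S_{j+1})/\Lambda}. \tag{17}$$

c) *The moves are small.* We have $0\le Q_j\le3\Lambda G_j$. For $j\ge1$, Property 4 and (14) give
$$V_j\le C\Big[(Q_{j-1}-Q_j-Q_{j+1}+Q_{j+2})+\tau(Q_{j-1}-Q_j)+\frac{\Lambda pKe^{-j\tau}}\sigma\Big]. \tag{18}$$

Let $\beta_j=\omega_j^2/\alpha_j$, and set $\beta_j=\omega_j=0$ for $j<0$. Then $\beta_j=\beta(j\tau)$, where $\beta(s)=e^{s/2}-2+e^{-s/2}$ for $s\ge0$ and $\beta(s)=0$ otherwise. This function is continuously differentiable, and its first two derivatives are at most $e^{s/2}$.

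Multiply (18) by $\beta_j$ and sum over $j\ge1$. Inside the brackets, the coefficient of $Q_j$ becomes
$$(\beta_{j+1}-\beta_j-\beta_{j-1}+\beta_{j-2})+\tau(\beta_{j+1}-\beta_j)\le C\tau^2\alpha_j .$$
Since $\sigma\tau^2=p$,
$$\sum_{j\ge1}\beta_jV_j\le C\Lambda\tau\Big(G+\tau pK+\frac{pK}{\sigma\tau^2}\Big)\le C\Lambda\tau(G+K). \tag{19}$$

With the weights $\omega_j$ instead, the coefficient of $Q_j$ is at most $C\tau$ for $j\le1$ and at most $C\tau^2\alpha_j$ otherwise. Hence
$$\sum_{j\ge1}\omega_jV_j\le C\Lambda\tau pK+\frac{C\Lambda pK}{\sigma\tau}\le CK. \tag{20}$$

d) *Conclusion.* Multiply (17) by $\omega_j=\sqrt{\alpha_j\beta_j}$ and sum. By (16), (19), (20) and Cauchy–Schwarz,
$$G\le CK+C\sqrt{\Lambda\tau(G+K)\cdot\frac{\Sigma}{\Lambda\tau}}=CK+C\sqrt{(G+K)\Sigma}.$$
This implies (15).

So $\Sigma\ge\delta G-K$ for an absolute constant $\delta>0$. It follows that $G'\le-(1+\delta)G+K$, and
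$$G(x)\le2pKe^{-(1+\delta)x}+K .$$
At $x=(\ln p)/(1+\delta)$ we have $G(x)\le3K$. Therefore $G_j\le3K$ for some $j$ with $1\le j\le1/\tau$. For that $j$,
$$\mathbb E\big[\,|W_{j,x}|+P(W_{j,x})\big]\le(t+x+9)K\le\Big(\ln d-\frac\delta{1+\delta}\ln p+10\Big)K .$$
Some word $w$ does at least as well as this mean, and at most $P(w)$ further letters bring its residual to zero. Since $\ln p=(\frac1{41}+o(1))\ln\ln d$, the theorem follows. ∎

## 6. Limits on covering and location algorithms

We now show that the gain in Theorem 1 has the right order. Following Nemhauser and Wolsey [12], we hide a good set in a function that appears to depend only on cardinality. The additional requirement is that all marginal values be integers at most $d$.

Let $1\le q<K$. Let $a_0,a_1,\dots,a_K$ and $D$ be nonincreasing sequences of nonnegative integers, indexed by $s\ge0$, all zero from some index $s_0$ on. Suppose that $a_0\le a_l$ for all $l$, and that the decrements $m_l(s)=a_l(s)-a_l(s+1)$ are nonincreasing in $s$. For $T\subseteq\{1,\dots,K\}$ put
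$$A_T=\sum_{l\in T}a_l-q\,a_0,\qquad f_0(s)=\sum_{i<s}D(i).$$
Identify a set $O\subseteq N$ with $\{1,\dots,K\}$. For $J\subseteq N$, let $T=J\cap O$ and $b=|J\setminus O|$, and define
$$f_O(J)=\begin{cases}f_0(|J|)&\text{if }|T|\le q,\\ f_0(q+b)+A_T(q+b)&\text{if }|T|>q.\end{cases}$$

**Property 6:** *Suppose that*

*(i) $D-\sum_{l=1}^Km_l+qm_0$ is nonnegative and nonincreasing, and*

*(ii) whenever $|T|=q+1$, the sequence $A_T$ is nonincreasing and $A_T(s+1)\le D(s)$ for all $s$.*

*Then $f_O$ is a $D(0)$-polymatroid. If $O$ is uniformly random and $n\to\infty$, an algorithm of order $q$ run on $f_O$ returns, with probability $1-o(1)$, a set $J$ with $f_O(J)=f_0(|J|)$.*

**Proof:** The marginal value of $l\in O\setminus T$ is $D(|T|+b)$, $A_{T\cup\{l\}}(q+b)$ or $a_l(q+b)$, according as $|T|$ is less than, equal to or greater than $q$. It is nonnegative and nonincreasing in $b$. It is also nonincreasing in $T$, because for $|T|=q$,
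$$D(q-1+b)\ge A_{T\cup\{l\}}(q+b)\ge a_l(q+b).$$

The marginal value of an element outside $O$ is $D(|T|+b)$ if $|T|\le q$. Otherwise it is the sequence in (i) plus $\sum_{l\in O\setminus T}m_l$, evaluated at $q+b$. In both cases it is nonnegative and nonincreasing in $b$. These checks cover every pair of elements, so $f_O$ is nondecreasing and submodular.

If $|J|\ge s_0+K$, then $f_O(J)=f_0(|J|)$ for every $O$. A fixed smaller set meets $O$ in more than $q$ elements with probability $O(n^{-q-1})$. Fix the random choices of the algorithm, and answer its $O(n^q)$ queries by $f_0(|J|)$. With probability $1-o(1)$, these answers and the value of its output all agree with $f_O$. ∎

**Theorem 3:** *Let $d\ge3$ and $\varepsilon>0$. For every covering algorithm of order $q$, there is a $d$-polymatroid on which it achieves a ratio below $\ln d-\ln\ln d-q-2$ with probability less than $\varepsilon$.*

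**Proof:** Let $k=\lceil\ln d\rceil$ and $K=k+q$. Take all the sequences $a_l$ equal to $a$, where
$$a(0)=k\lfloor d/k\rfloor,\qquad a(s+1)=a(s)-\lceil a(s)/k\rceil,$$
and let $D(s)=k\lceil a(s)/k\rceil$. The sequence in (i) is zero, $A_T=a\le D$ in (ii), and $D(0)\le d$. Moreover $f_O(O)=f_O(N)=k\,a(0)$, so $O$ is a cover.

We have $f_0(s)=k\,(a(0)-a(s))$ and $a(s)+k\ge d(1-1/k)^s$. A cover $J$ with $f_O(J)=f_0(|J|)$ therefore has at least $(k-1)\ln(d/k)$ elements. Its ratio to the optimum is at least
$$\frac{k-1}{k+q}\ln\frac dk\ge\ln d-\ln\ln d-q-2 .$$
Property 6 completes the proof. ∎

For location, rounding every sequence in the same way is too costly. We let the sequences change slope one after another, and reverse their order each time so that the rounding errors cancel.

**Theorem 4:** *Let $d$ be sufficiently large in terms of $q$, and let $\varepsilon>0$. For every location algorithm of order $q$, there are a $d$-polymatroid and a budget $K$ on which it obtains more than $1-1/e+Cq\,d^{-2/3}$ times the optimum with probability less than $\varepsilon$.*

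**Proof:** Let $\lambda$ be the largest multiple of 3 with $\lambda^3+(32q+16)\lambda\le d$. We may assume that $\lambda\ge3(q+1)$. Put
$$K=\lambda^2,\qquad x_s=\max\big(\lambda e^{-s/K},\,\lambda/3\big),\qquad Y(s)=\lambda^3-\sum_{i<s}x_i .$$
Then $Y(s)\le Kx_s$.

For $1\le l\le K$, let $\nu_l(x)$ count the points of $(0,x]$ congruent to $\pm(l-\frac12)/K$ modulo 2. Then $\nu_l(x)$ equals $\lfloor x\rfloor$ or $\lceil x\rceil$, and $|\sum_l\nu_l(x)-Kx|\le1$. The function $\nu_l(x)-x$ has period 2 and mean zero. We claim that
$$\Big|\sum_{i<s}\big(\nu_l(x_i)-x_i\big)\Big|\le8\lambda\qquad\text{for all }s. \tag{21}$$
Replacing the sum by an integral costs at most $2\lambda$, by monotonicity. The integrand vanishes once $x=\lambda/3$. So the integral equals $K\int(\nu_l(x)-x)\,dx/x$ over a subinterval of $[\lambda/3,\lambda]$. By the second mean value theorem, this is at most $6K/\lambda=6\lambda$ in absolute value. This proves (21).

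Define
$$a_l(s)=\Big(\lambda^3-\sum_{i<s}\nu_l(x_i)\Big)_+,\qquad a_0=(a_1-16\lambda)_+ .$$
These sequences have nonincreasing decrements. By (21), $a_0\le a_l\le a_0+32\lambda$ and $a_l\le Y_++8\lambda$. Let $s_0$ be the first index at which they all vanish, and put
$$D(s)=\sum_{l=1}^Km_l(s)+(32q+16)\lambda\quad(s<s_0),\qquad D(s)=0\quad(s\ge s_0).$$
Then $D(0)\le d$ and (i) holds.

For (ii), note that $m_l(s)\ge\min(\nu_1(x_s)-1,\,m_0(s))$ and $\nu_1(x_s)\ge\max(m_0(s),\,q+1)$. Hence $(q+1)m_l\ge qm_0$, and $A_T$ is nonincreasing for $|T|=q+1$. Furthermore,
$$A_T(s+1)\le Y(s+1)_++(32q+8)\lambda .$$
If $Y(s+1)\ge8\lambda$, then $m_l(s)=\nu_l(x_s)$ for all $l\ge1$, so $\sum_{l\ge1} m_l(s)\ge Kx_s-1\ge Y(s+1)$. Otherwise $A_T(s+1)\le(32q+16)\lambda$. In both cases $A_T(s+1)\le D(s)$ for $s<s_0$. For $s\ge s_0$ both sides vanish.

Finally,
$$f_0(K)\le K\lambda^3(1-1/e)+CqK\lambda,\qquad f_O(O)\ge(K-q)\big(\lambda^3-(q+16)\lambda\big).$$
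The ratio of these values is at most $1-1/e+Cq/\lambda^2$, and Property 6 completes the proof. ∎
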